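# Pareto Pruning Without a Common Scale: Shortlists, Exponents, and an Impossibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quality measures of Pareto pruning add up differences across objectives, so their optimal slates depend on the units of those objectives. We ask how many alternatives must be kept so that, for *every* choice of units, they contain a near-optimal slate of size $k$. Fix the number of objectives $d\ge2$ and an approximation factor $\alpha>1$. For coverage and for uniformity, we show that the worst-case answer is $k^{e_{d-1}}$ up to a factor of $O(\log^d k)$. The exponents follow an explicit recursion, begin $1,\frac32,\frac85,\frac74,\frac{55}{31}$, and converge to $2$. A polynomial-time, scale-invariant rule attains the upper bound. For directed coverage, no bound in terms of $k$ and $\alpha$ exists, even with two objectives. Our lower bounds use cardinal objectives with exponentially spread values.

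## 1 Introduction

A Pareto front is often too large to show to a decision maker (DM). *Pareto pruning* replaces it with a slate of $k$ alternatives that optimizes a quality measure. Boehmer and Wittmann (2025) compare three such measures axiomatically and algorithmically: *uniformity* and *coverage* (Sayın, 2000), and their own *directed coverage*.

All three measures sum differences over the objectives. If one objective is a price and another a travel time, this sum presupposes an exchange rate between euros and minutes. Yet the reason for showing several alternatives is that we do not know the DM's exchange rates. Normalizing each objective by its range does not resolve this, as it merely selects one particular rate.

We therefore allow a longer list. A *shortlist* is a set of alternatives that contains a near-optimal size-$k$ slate for every choice of units. The DM can then adjust the units freely without returning to the full front. How long must a shortlist be?

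For fixed units, slates of size $k$ suffice by definition, and standard coresets have size $O(k)$ in fixed dimension (Agarwal and Procopiuc, 2002). For unknown units, the obvious approach is to cluster each objective separately and keep one alternative per cell of the product grid. For coverage and uniformity, this gives $O(k^{d-1})$ alternatives. We are not aware of earlier work on the question (see Appendix A for related problems). It turns out that the true exponent is below two for every $d$.

### 1.1 Our Contributions

In Section 3, we define shortlists and relate them to an axiom of scale invariance. We then state our main result, which determines the worst-case exponent of the shortlist size for coverage and uniformity, for every fixed number of objectives (Table 1).

In Section 4, we trace these exponents to an extremal problem on coordinatewise minima, which we solve up to constant factors. This yields a polynomial-time rule and a lower bound that holds for every approximation factor. We also show that directed coverage behaves differently: a shortlist may have to contain the entire front. Full proofs are in Appendices B–D.

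| Objectives $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 9 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|
| Coverage, uniformity | $1$ | $\frac32$ | $\frac85$ | $\frac74$ | $\frac{55}{31}$ | $\frac{47}{26}$ | $\frac{15}8$ | $\to2$ |
| Directed coverage | – | – | – | – | – | – | – | – |

*Table 1: Exponent of $k$ in the worst-case shortlist size, for fixed $d$ and $\alpha>1$ (Theorem 1). A dash means that no bound in terms of $k$ exists (Proposition 6).*

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. An *instance* consists of a finite set $A\subset\mathbb R^d$ of *alternatives*, none of which dominates another, and an integer $k\le|A|$. Larger values are better. A *slate* is a size-$k$ subset of $A$.

A *scaling* is a vector $w\in\mathbb R_{>0}^d$. We write $\|x\|_w=\sum_i w_i|x_i|$ and $\|x\|_{w,+}=\sum_i w_i\max(x_i,0)$. The coverage, uniformity and directed coverage of $S\subseteq A$ under $w$ are

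$$I_C^w(S)=\max_{a\in A}\min_{s\in S}\|a-s\|_w,\qquad I_U^w(S)=\min_{x\ne y\in S}\|x-y\|_w,\qquad I_{DC}^w(S)=\max_{a\in A}\min_{s\in S}\|a-s\|_{w,+}.$$

Uniformity is maximized and requires $k\ge2$. The other two measures are minimized. We denote the optimal values over all slates by $C_k(w)$, $U_k(w)$ and $D_k(w)$, respectively. For $\alpha\ge1$, a slate is *$\alpha$-optimal* if its value is within a factor $\alpha$ of the optimum.

For vectors $p,q$, the *meet* $p\wedge q$ is their coordinatewise minimum and $p\vee q$ is their coordinatewise maximum. We write $p_J$ for the restriction of $p$ to a set $J$ of coordinates.

## 3 Shortlists: Problem, Axiom, and Main Result

### 3.1 Problem Setting

A set $L\subseteq A$ is an *$(\alpha,k)$-shortlist* for a measure $I$ if, for every scaling $w$, it contains a slate that is $\alpha$-optimal for $I^w$. Let $N_I(d,k,\alpha)$ be the supremum, over all instances with $d$ objectives, of the size of a smallest such shortlist.

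### 3.2 Scale Invariance

A *rule* $F$ maps each instance to a subset of its alternatives, possibly with more than $k$ members. The following requirement goes back to Nash (1950).

**Axiom 1 (Scale invariance).** A rule $F$ is *scale invariant* if $F(\varphi(A),k)=\varphi(F(A,k))$ for every map $\varphi(x)=(w_ix_i+c_i)_{i\in[d]}$ with $w\in\mathbb R^d_{>0}$ and $c\in\mathbb R^d$.

Suppose a scale-invariant rule always returns a set containing an $\alpha$-optimal slate in the units of its input. Applying this guarantee to every rescaled input shows that its output is an $(\alpha,k)$-shortlist. Our lower bounds therefore apply to all such rules, including those that begin by normalizing the objectives.

### 3.3 The Price of Scale Invariance

Define $e_1=1$ and, for $m\ge2$,

$$e_m=1+\max_{\substack{m_1+m_2=m\\ m_1,m_2\ge1}}\ \frac{e_{m_1}e_{m_2}}{e_{m_1}+e_{m_2}}.$$

We have $2-\frac2m<e_m\le2-\frac1m$, with equality on the right when $m$ is a power of two (Lemma 7).

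**Theorem 1.** Fix $d\ge2$ and $\alpha>1$, and let $I$ be coverage or uniformity. For $k\ge2$,

$$N_I(d,k,\alpha)=\Omega\big(k^{e_{d-1}}\big)\qquad\text{and}\qquad N_I(d,k,\alpha)=O\big(k^{e_{d-1}}\log^dk\big).$$

For $d=2$, we have $N_I(2,k,\alpha)=\Theta(k)$.

In particular, $O(k^2)$ alternatives suffice for every fixed $d$ and $\alpha>1$, and no smaller exponent works for all $d$. The theorem follows from Theorems 3 and 4 below, together with the fact that every shortlist has at least $k$ members.

## 4 Algorithmic Analysis

### 4.1 Connections to Extremal Combinatorics

Suppose the values of objective $i$ are powers $M^{-q_i}$ of a large number $M$. Under the weight $M^{p_i}$, the values with $q_i\le p_i$ are far apart, while all others collapse to almost zero. What remains visible of $q$ is essentially $p\wedge q$. This suggests defining, for a finite nonempty $P\subset\mathbb R^m$, the *meet number*

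$$\mu(P)=\max_{p\in P}\big|\{p\wedge q:q\in P\}\big|.$$

How large can $P$ be if $\mu(P)\le k$? A Ramsey argument lets us split the coordinates into two groups such that a constant fraction of $P$ projects to at most $k$ points in each group. This already gives $O(k^2)$. To obtain the exact exponent, we show that the numbers of meets in the two groups multiply.

**Theorem 2.** For every $m\ge1$ there are constants $b_m,c_m\ge1$ such that:

1. every finite nonempty $P\subset\mathbb R^m$ satisfies $|P|\le c_m\,\mu(P)^{e_m}$;
2. for every $n\ge1$, some $P\subseteq[n]^m$ has $|P|=n$ and $\mu(P)\le b_m\,n^{1/e_m}$.

### 4.2 Coverage and Uniformity

Our rule keeps one alternative per cell in every dyadic grid that has few occupied cells. For $t\in\mathbb Z^d$, the grid $G_t$ has the cells $\prod_i[z_i2^{-t_i},(z_i+1)2^{-t_i})$ with $z\in\mathbb Z^d$. We call $t_i$ the *level* of objective $i$.

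**The grid rule with parameter $K\geq 1$.**

1. Map the range of each objective increasingly and affinely onto $[0,1]$. Map constant objectives to $0$.
2. Call $t$ *admissible* if $A$ meets at most $K$ cells of $G_t$.
3. Return the set $L_K$ of alternatives that are lexicographically first in their cell of $G_t$ for some admissible $t$.

For each scaling, some admissible grid has small cells. The difficulty lies in bounding $|L_K|$, because there may be many incomparable admissible grids. We split $L_K$ into polylogarithmically many classes and use Pareto optimality to discard one objective. Reordering the values of the remaining objectives then turns a constant fraction of each class into a set with meet number $O(K)$.

**Theorem 3.** Fix $d\ge2$ and $\alpha>1$, and let $K=k\,\big(10d\alpha/(\alpha-1)\big)^d$. The grid rule is scale invariant and runs in polynomial time on rational inputs. For $k\ge2$, its output is an $(\alpha,k)$-shortlist for both coverage and uniformity, of size $O(k^{e_{d-1}}\log^dk)$. For $d=2$, its size is at most $2K$.

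For the lower bound, we encode the sets from Theorem 2 by powers of $M$. Each encoded point then forms a cluster of its own under some scaling with exactly $k$ clusters.

**Theorem 4.** For every $d\ge2$ there are $c>0$ and $k_0$ such that the following holds for all $k\ge k_0$ and $\alpha\ge1$. Some instance with $d$ objectives has at least $c\,k^{e_{d-1}}$ alternatives $a$, each of which admits a scaling $w$ such that

1. every nonempty $S\subseteq A\setminus\{a\}$, of any size, has $I_C^w(S)>\alpha\,C_k(w)$, and
2. every slate $S\subseteq A\setminus\{a\}$ has $I_U^w(S)<U_k(w)/\alpha$.

Since $c$ does not depend on $\alpha$, allowing the approximation factor to grow with $k$ does not help. Neither does randomization. If a random set succeeds for each fixed scaling with probability at least $\frac12$, it contains each of these alternatives with probability at least $\frac12$.

### 4.3 Bounded and Ordinal Objectives

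The values in Theorem 4 are exponentially spread. For small integer values, the same rule returns a nearly linear number of alternatives. This includes ordinal objectives, where $\Delta$ is the number of ranked solutions.

**Proposition 5.** If $A\subseteq\{0,\dots,\Delta\}^d$ with $\Delta\ge1$, then $|L_K|\le K(\log_2\Delta+3)^{d-1}$.

### 4.4 Directed Coverage

Under directed coverage, a single well-balanced alternative can represent the entire front. Which alternative is well balanced, however, depends on the units.

**Proposition 6.** For all $d\ge2$, $\alpha\ge1$ and $n\ge k\ge1$, there is an instance with $d$ objectives and $n$ alternatives whose only $(\alpha,k)$-shortlist for directed coverage is $A$ itself.

## 5 Discussion

For a fixed number of objectives, coverage and uniformity can be made independent of units by keeping subquadratically many alternatives, and we have determined the exponent. No such guarantee exists for directed coverage. This complements the analysis of Boehmer and Wittmann (2025), in which directed coverage is the only one of the three measures to satisfy monotonicity. That measure also depends most heavily on the choice of units.

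Our results have three limitations. First, a factor of $\log^dk$ separates the bounds for $d\ge3$. Second, our constants grow very quickly with $d$, and we have not evaluated the rule experimentally. Third, a shortlist only *contains* a good slate, so extracting one for given units remains an optimization problem.

## Appendix A: Background

Scaling invariance is a known criterion for comparing quality indicators (Zitzler, Knowles and Thiele, 2008). Keeping one solution per grid cell is standard in archiving (Laumanns et al., 2002) and in $k$-center coresets (Agarwal and Procopiuc, 2002). Lemma 9 is this standard argument, applied to each scaling.

Several lines of work seek one summary for many objective functions. Regret-minimizing sets (Nanongkai et al., 2010) and portfolios (e.g., Kim et al., 2026) contain a good *single* solution for every weighted sum. In our setting, the weights instead change the distances between solutions. Simultaneous coresets (Braverman et al., 2019) keep the metric fixed and vary how distances are aggregated. Braverman et al. (2021) combine $k$-center coresets over subsets of coordinates, which corresponds to weights in $\{0,1\}$. Chakrabarty, Conroy and Sarkar (2025) choose one set of centers for a given finite list of metrics.

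We use two known combinatorial facts and include their short proofs. Lemma 8 is a weak form of the box-covering theorem of Bárány and Lehel (1987). Lemma 10 is the projection inequality of Engel et al. (2020).

## Appendix B: Point Sets with Few Meets

**Lemma 7.** The sequence $(e_m)$ is nondecreasing and satisfies $2-\frac2m<e_m\le2-\frac1m$. If $m$ is a power of two, then $e_m=2-\frac1m$.

*Proof.* We use induction on $m$. Since $xy/(x+y)\le(x+y)/4$ and $\frac1{m_1}+\frac1{m_2}\ge\frac4m$, the recursion gives $e_m\le2-\frac1m$. For a power of two, the equal split gives $e_m\ge1+e_{m/2}/2=2-\frac1m$.

For monotonicity, note that $e_2>e_1$. If $(m_1,m_2)$ attains $e_m$, then the split $(m_1+1,m_2)$ shows $e_{m+1}\ge e_m$. The strict lower bound follows by comparing $m$ with the largest power of two not exceeding it. ∎

**Lemma 8.** For every $m$ there is $\gamma_m\ge1$ such that every finite nonempty $P\subset\mathbb R^m$ contains points $u,v$ with $|\{q\in P:q\le u\vee v\}|\ge|P|/\gamma_m$.

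*Proof.* By Ramsey's theorem, there is $R\ge3$ such that every edge coloring of the complete graph on $R$ vertices with $2^m$ colors has a monochromatic triangle. Set $\gamma_m=R^3$ and $n=|P|$. If $n<R$, take any $u=v$.

Otherwise, order $P$ arbitrarily and color each pair $p\prec q$ by the set $\{i:p_i\le q_i\}$. In a monochromatic triangle $u\prec q\prec v$, we have $q\le u\vee v$. By double counting, there are at least $\binom n3/\binom R3$ monochromatic triangles. Hence some pair $u,v$ is the outer pair of at least $(n-2)/R^3$ of them. Counting $u$ and $v$ as well gives the claim. ∎

**Proof of Theorem 2(1).** For $m=1$, the largest point shows that $\mu(P)=|P|$. Let $m\ge2$ and $k=\mu(P)$. Take $u,v$ from Lemma 8 and set

$$P'=\{q\in P:q\le u\vee v\},\qquad J=\{i:u_i\ge v_i\},\qquad\bar J=[m]\setminus J.$$

Every $q\in P'$ satisfies $q_J=(u\wedge q)_J$ and $q_{\bar J}=(v\wedge q)_{\bar J}$. Thus each of $q_J$ and $q_{\bar J}$ takes at most $k$ values on $P'$. If $J$ or $\bar J$ is empty, then $|P|\le\gamma_mk$ and we are done.

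Otherwise, let $m_1=|J|$ and $m_2=|\bar J|$, and put

$$g=\frac{e_{m_1}e_{m_2}}{e_{m_1}+e_{m_2}},\qquad k_1=k^{g/e_{m_1}},\qquad k_2=k^{g/e_{m_2}}.$$

Then $k_1k_2=k$. Call $p\in P'$ *poor* if

$$\big|\{p_{\bar J}\wedge r_{\bar J}:r\in P',\ r_J=p_J\}\big|\le k_2,$$

and *rich* otherwise.

The poor points with a given value of $p_J$ project injectively to a subset of $\mathbb R^{\bar J}$ with meet number at most $k_2$. By induction, there are at most $c_{m_2}k^g$ of them. So there are at most $c_{m_2}k^{1+g}$ poor points in total.

Now let $p$ be rich, and consider

$$Y=\{p_J\wedge q_J:q\text{ rich},\ q_{\bar J}=p_{\bar J}\}.$$

For each $y\in Y$, choose a point $q$ that produces it. Every $r\in P'$ with $r_J=q_J$ satisfies

$$p\wedge r=(y,\ q_{\bar J}\wedge r_{\bar J}).$$

As $q$ is rich, this gives more than $k_2$ distinct meets whose $J$-part is $y$. Since $p$ has at most $k$ meets in total, $|Y|\le k/k_2=k_1$.

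Consequently, the rich points with a given value of $p_{\bar J}$ project injectively to a subset of $\mathbb R^J$ with meet number at most $k_1$. By induction, there are at most $c_{m_1}k^{1+g}$ rich points in total. As $1+g\le e_m$, we obtain $|P|\le\gamma_m(c_{m_1}+c_{m_2})k^{e_m}$. Take $c_m$ to be the largest of these constants over all splits. ∎

**Proof of Theorem 2(2).** For $m=1$, take $P=[n]$. For $m\ge2$, let $(m_1,m_2)$ attain $e_m$ and put $s=1/e_{m_1}+1/e_{m_2}$. Then $e_m=(s+1)/s$, and $1<s\le2$ by Lemma 7. Set $N=\lceil n^{1/(s+1)}\rceil$ and $\ell=\lceil N^{s-1}\rceil$.

By induction, choose $P_j\subseteq[N]^{m_j}$ with $|P_j|=N$ and $\mu(P_j)\le b_{m_j}N^{1/e_{m_j}}$ for $j=1,2$. Writing $\mathbf 1$ for an all-ones vector, define

$$P=\{(u+zN\mathbf 1,\ v-zN\mathbf 1):u\in P_1,\ v\in P_2,\ z\in[\ell]\}.$$

Then $|P|=\ell N^2\ge N^{s+1}\ge n$. Fix the point given by $(u,v,z)$ and consider its meet with the point given by $(u',v',z')$.

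- If $z'<z$, the meet is determined by $z'$ and $u'$.
- If $z'>z$, it is determined by $z'$ and $v'$.
- If $z'=z$, it is determined by $u\wedge u'$ and $v\wedge v'$.

Therefore

$$\mu(P)\le(\ell-1)N+\mu(P_1)\mu(P_2)\le(1+b_{m_1}b_{m_2})N^s\le4(1+b_{m_1}b_{m_2})\,n^{1/e_m}.$$

Finally, keep $n$ of the points and replace each coordinate value by its rank among the distinct values of that coordinate. Neither step increases $\mu$. ∎

## Appendix C: Analysis of the Grid Rule

Step 1 of the rule makes it scale invariant. Being a shortlist is unaffected by this normalization, so we assume $A\subseteq[0,1]^d$.

In each objective, all levels below $0$ induce the trivial partition of $A$. On rational inputs, a level polynomial in the input length separates all distinct values. It thus suffices to try polynomially many levels per objective, which takes polynomial time for fixed $d$.

### C.1 The Approximation Guarantee

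**Lemma 9.** With $K$ as in Theorem 3 and $k\ge2$, the set $L_K$ is an $(\alpha,k)$-shortlist for coverage and for uniformity.

*Proof.* If $|A|=k$, every grid is admissible and $L_K=A$. Assume $|A|>k$. Let $\varepsilon=(\alpha-1)/(2\alpha)<\frac12$, so that $K=k(5d/\varepsilon)^d$. Fix $w$ and let $\rho=C_k(w)>0$. Choose $t$ with

$$\frac{\varepsilon\rho}{2d}<w_i2^{-t_i}\le\frac{\varepsilon\rho}d\qquad\text{for all }i.$$

The set $A$ is covered by $k$ balls of radius $\rho$. In objective $i$, each ball has extent $2\rho/w_i$ and so meets at most $4d/\varepsilon+2\le5d/\varepsilon$ grid intervals. Hence $t$ is admissible. The cells of $G_t$ have diameter at most $\varepsilon\rho$, so every alternative is within $\varepsilon\rho$ of $L_K$. Since $\varepsilon\rho<\rho$, this also shows that $|L_K|>k$.

For coverage, replace each member of an optimal slate by a nearest member of $L_K$, and fill up to size $k$ from $L_K$. The resulting slate has coverage at most $(1+\varepsilon)\rho\le\alpha\rho$.

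For uniformity, first note that $\rho\le U_k(w)$. Indeed, if we repeatedly add an alternative farthest from those already chosen (Gonzalez, 1985), the first $k$ alternatives have pairwise distances at least $\rho$. Now replace each member of an optimal slate by a nearest member of $L_K$. All pairwise distances remain at least $(1-2\varepsilon)U_k(w)=U_k(w)/\alpha>0$. ∎

### C.2 The Size of the Output

Call $Z\subset\mathbb Z^d$ a *weak antichain* if none of its points is strictly smaller than another in all coordinates.

**Lemma 10.** Every finite weak antichain $Z\subset\mathbb Z^d$ is a union $Z_1\cup\dots\cup Z_d$ such that deleting coordinate $i$ is injective on $Z_i$.

*Proof.* For $i=1,\dots,d$ in turn, remove the lowest remaining point from every line parallel to axis $i$, and let $Z_i$ be the set of points removed. Suppose some point survives all rounds. Then a point that survived round $d-1$ lies below it on its line in direction $d$. A point that survived round $d-2$ lies below that one in direction $d-1$, and so on. We end at a point of $Z$ that is strictly smaller than the survivor in every coordinate, a contradiction. ∎

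**Lemma 11.** For $d\ge2$,

$$|L_K|\le d\,c_{d-1}\,(2\log_2K+2)^d\,(2^{d-1}K)^{e_{d-1}}.$$

For $d=2$, we also have $|L_K|\le2K$.

*Proof.* For each $p\in L_K$, fix an admissible $t(p)$ such that $p$ is first in its cell of $G_{t(p)}$. Call this the *own cell* of $p$. Two distinct members of $L_K$ cannot each lie in the other's own cell, since each would then precede the other.

*Step 1: Ranks and runs.* For each objective $i$, let $T_i=\max_{p\in L_K}t_i(p)$. As $T_i$ occurs in an admissible vector, the values of objective $i$ occupy at most $K$ dyadic intervals of level $T_i$. Number these intervals $0,1,2,\dots$ from left to right, and let $r_i(a)$ be the number of the interval containing $a_i$.

For $s\le T_i$, the dyadic intervals of level $s$ partition these numbers into sets of consecutive integers, which we call *level-$s$ runs*. The partition becomes finer as $s$ grows. Let $R_i(p)$ be the level-$t_i(p)$ run containing $r_i(p)$. An alternative $q$ lies in the own cell of $p$ exactly if $r_i(q)\in R_i(p)$ for all $i$.

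In particular, $r$ is injective on $L_K$. Its image is a weak antichain because no alternative dominates another. For $d=2$, Lemma 10 now gives $|L_K|\le2K$.

*Step 2: Blocks and types.* A *block* is a set $\{z2^j,\dots,(z+1)2^j-1\}$ with integers $j,z\ge0$, and $z$ is its *index*. Its *sibling* is the adjacent block of the same size on the right if $z$ is even, and on the left if $z$ is odd. A block and its sibling together form a block.

Let $B_i(p)$ be the largest block with $r_i(p)\in B_i(p)\subseteq R_i(p)$, and let $z_i(p)$ be its index. By maximality, the sibling of $B_i(p)$ is not contained in $R_i(p)$.

The *type* of $p$ records the size of $B_i(p)$ and the parity of $z_i(p)$ for every $i$. These blocks have size at most $K$, so there are at most $(2\log_2K+2)^d$ types. Let $Q$ be the set of members of $L_K$ of one type. It remains to bound $|Q|$.

*Step 3: Discarding an objective.* Let $p,q\in Q$. If $z(p)=z(q)$, then $p$ and $q$ have the same blocks. Each then lies in the other's own cell, so $p=q$. Moreover, $z_i(p)<z_i(q)$ implies $p_i<q_i$. Thus $z$ maps $Q$ injectively onto a weak antichain.

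By Lemma 10, after renaming the objectives, there is $Q'\subseteq Q$ with $|Q'|\ge|Q|/d$ on which $p\mapsto(B_1(p),\dots,B_{d-1}(p))$ is injective.

*Step 4: Separating blocks.* For every block $B$ of the form $B_i(p)$ with $p\in Q$, let

$$\tau_i(B)=\min\{t_i(p):p\in Q,\ B_i(p)=B\}.$$

We claim the following for two distinct such blocks $B,B'$:

$$\text{if }\tau_i(B),\tau_i(B')\le s\le T_i,\text{ then no level-}s\text{ run meets both }B\text{ and }B'.\tag{$*$}$$

The two blocks have the same size and distinct indices of the same parity. After possibly swapping their names, the sibling of $B$ therefore lies between $B$ and $B'$. Choose $p$ attaining $\tau_i(B)$. The run $R_i(p)$ contains $B$ but not all of its sibling, so it is disjoint from $B'$. Since $s\ge t_i(p)$, every level-$s$ run that meets $B$ is contained in $R_i(p)$. This proves $(*)$.

*Step 5: Reordering.* For each $i<d$, sort the blocks of objective $i$ by increasing $\tau_i$, breaking ties arbitrarily. Let $x_i(p)$ be the position of $B_i(p)$ in this order. The set $P=\{x(p):p\in Q'\}\subset\mathbb R^{d-1}$ has $|Q'|$ elements. We show that $\mu(P)\le2^{d-1}K$.

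Fix $p\in Q'$ and $J\subseteq[d-1]$. Consider the $q\in Q'$ with $\{i:x_i(q)\le x_i(p)\}=J$. For such $q$, the meet $x(p)\wedge x(q)$ is determined by the blocks $B_i(q)$ with $i\in J$, and

$$\tau_i(B_i(q))\le\tau_i(B_i(p))\le t_i(p)\qquad\text{for all }i\in J.$$

If two such alternatives give different meets, their blocks differ in some $i\in J$. By $(*)$ with $s=t_i(p)$, they lie in different cells of $G_{t(p)}$. As $t(p)$ is admissible, each $J$ contributes at most $K$ meets.

Theorem 2(1) now gives $|Q|\le d\,c_{d-1}(2^{d-1}K)^{e_{d-1}}$. Summing over the types completes the proof. ∎

Since $K=O(k)$ for fixed $d$ and $\alpha$, Lemmas 9 and 11 prove Theorem 3.

**Proof of Proposition 5.** After normalization, distinct values of an objective differ by at least $1/\Delta$. Hence only the levels $-1,\dots,\lceil\log_2\Delta\rceil$ matter. An alternative that is first in its cell remains first when the grid is refined. For each choice of the first $d-1$ levels, it thus suffices to consider the largest admissible last level in this range, if there is one. That grid contributes at most $K$ alternatives. ∎

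## Appendix D: Lower Bounds

**Proof of Theorem 4.** Let

$$n=\Big\lfloor\big(k/(2^db_{d-1})\big)^{e_{d-1}}\Big\rfloor.$$

For $k\ge k_0$, we have $n\ge\max(1,c\,k^{e_{d-1}})$, where $k_0\ge2$ and $c>0$ depend only on $d$. Theorem 2(2) gives $P\subseteq[n]^{d-1}$ with $|P|=n$ and $2^{d-1}\mu(P)\le k/2\le k-1$.

Fix an integer $M>4d\alpha$. The instance consists of the alternatives

$$a(q)=\Big(M^{-q_1},\dots,M^{-q_{d-1}},\ -\sum_{i<d}M^{-q_i}\Big)\quad\text{for }q\in P,$$

$$f^j=\big(M^{-n-j},\dots,M^{-n-j},\ M^j\big)\quad\text{for }j\in[k].$$

The $a(q)$ are distinct and have coordinate sum zero, so none dominates another. Every pair involving some $f^j$ is ranked in opposite orders by objectives $1$ and $d$. Hence this is a valid instance.

Fix $p\in P$. Let $w_i=M^{p_i}$ for $i<d$ and $w_d=M^{-h}$, where $h\in\{2,\dots,k+1\}$ is chosen below. After multiplying by the weights, every coordinate of every alternative either has absolute value at most $1/M$ or is one of $1,M,M^2,\dots$. The *signature* of an alternative is its scaled vector with all entries of the first kind replaced by $0$.

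Alternatives with equal signatures are at distance at most $2d/M$. Alternatives with different signatures are at distance at least $1-1/M\ge\frac12$.

The signature of $a(q)$ has $i$-th entry $M^{p_i-q_i}$ if $i<d$ and $q_i\le p_i$, and all its other entries are $0$. It is determined by $p\wedge q$ and the set $\{i:q_i\le p_i\}$. So the $a(q)$ have at most $2^{d-1}\mu(P)\le k-1$ signatures, and these do not depend on $h$. Let $\sigma\in[k]$ be the number of vectors in the set consisting of these signatures and the zero vector.

The alternatives $f^1,\dots,f^{h-1}$ have signature zero. The alternatives $f^h,\dots,f^k$ have $k-h+1$ further distinct signatures. Choosing $h=\sigma+1$ therefore gives exactly $k$ signatures. Picking one alternative for each signature shows that

$$C_k(w)\le2d/M\qquad\text{and}\qquad U_k(w)\ge\tfrac12.$$

Only $a(p)$ has signature $(1,\dots,1,0)$. Hence every nonempty set omitting $a(p)$ has coverage at least $\frac12>\alpha\,C_k(w)$. Every slate omitting $a(p)$ contains two alternatives with the same signature, so its uniformity is at most $2d/M<U_k(w)/\alpha$. This holds for all $n$ choices of $p$. ∎

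**Proof of Proposition 6.** Let $M=\alpha+1$ and $a^j=(-M^j,-M^{-j},0,\dots,0)$ for $j\in[n]$. The first two objectives rank these alternatives in opposite orders, so none dominates another.

Fix $h\in[n]$ and let $w=(M^{-h},M^h,1,\dots,1)$. For $j\ne h$,

$$\|a^j-a^h\|_{w,+}=1-M^{-|j-h|}<1\qquad\text{and}\qquad\|a^h-a^j\|_{w,+}=M^{|j-h|}-1\ge\alpha.$$

Every slate containing $a^h$ thus has directed coverage below $1$, so $D_k(w)<1$. Every slate omitting $a^h$ has directed coverage at least $\alpha>\alpha D_k(w)$. Hence every shortlist contains $a^h$, for each $h\in[n]$. ∎
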